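\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\newtheorem{q}{Question}

\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\up}{\overline{P}}
\newcommand{\lo}{\underline{P}}
\newcommand{\Beta}{\operatorname{Beta}}
\newcommand{\Gam}{\operatorname{Gamma}}
\newcommand{\bm}{\boldsymbol m}
\newcommand{\bc}{\boldsymbol c}
\newcommand{\bM}{\boldsymbol M}
\newcommand{\bx}{\boldsymbol x}
\numberwithin{equation}{section}

\begin{document}

\title{Dempster's birthday and coupon collector problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Dempster's simplex model for categorical data, we find the exact upper
probability that the counts of future observations all lie below, or all lie
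above, given thresholds. For any nonempty data set, both are probabilities in
one modified P\'olya urn. For the birthday and coupon collector problems the
answers reduce to sampling without replacement. The coupon collector's upper
probability does not depend on the uniform law on the simplex, while the
birthday upper probability does. For the lower probabilities in these two
problems we prove limit laws when each of $K\to\infty$ categories has been
observed the same fixed positive number of times.
\end{abstract}

\maketitle

\section{Introduction}

In their discussion of Jacob, Gong, Edlefsen and Dempster \cite{JGED},
Diaconis and Wang \cite{DW} use two classical problems as a warning about the
uniform distribution on a large simplex. With $365$ categories, a flat prior
moves the birthday threshold only from $23$ to about $16$, but it moves the
coupon collector's threshold from $2287$ to $191844$. These are the frequentist
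and Bayesian answers. It is natural to put the same problems to Dempster's
method itself:
\begin{enumerate}
\item Given data, what are the upper and lower probabilities that $m$ further
observations are all different, or that they cover all categories?
\item Can these be found without simulation?
\item Do they depend on the uniform distribution that drives the method?
\end{enumerate}

Here is the model \cite{D66,JGED}. The data $\bx=(x_1,\dots,x_N)$ take values
in $[K]=\{1,\dots,K\}$, with counts $N_1,\dots,N_K\ge0$. We assume $K\ge2$ and
$N\ge1$ throughout. Past and future observations arise as follows.
\begin{enumerate}
\item Points $u_1,\dots,u_{N+m}$ are drawn independently and uniformly from
the simplex. We call the first $N$ \emph{old} and the rest \emph{new}.
\item At a parameter $\theta$, point $i$ \emph{accepts} category $k$ if $k$
maximizes $\theta_\ell/u_{i\ell}$ over $\ell$. Observation $i$ is a category
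that point $i$ accepts.
\end{enumerate}
Acceptance is the condition $u_i\in\Delta_k(\theta)$ of
\cite[Lemma 2.1]{JGED}, and has probability $\theta_k/\sum_\ell\theta_\ell$.
Scale plays no role, so we let $\theta$ be any nonzero vector in
$[0,\infty)^K$, and take the $u_{ik}$ to be independent standard exponentials.

For a labelling $\sigma$ of the points by categories, let $F_\sigma$ be the
set of $\theta$ at which every $i$ accepts $\sigma(i)$. Call $\sigma$
\emph{feasible} if $F_\sigma\neq\emptyset$. Let $\bM(\sigma)=(M_1,\dots,M_K)$
count the labels of the new points. The upper and lower probabilities of an
event $E$ about the future counts are
\[
\up(E)=\frac{\bP(\text{some feasible $\sigma$ extending $\bx$ has }
\bM(\sigma)\in E)}{\bP(\bx\text{ is feasible})},
\qquad \lo(E)=1-\up(E^c).
\]
The denominator refers to the old points alone. Given that $\bx$ is feasible,
$F_{\bx}$ is the cone over the random polytope sampled in \cite{JGED}.

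Section \ref{sec:math} computes $\up(\bM\le\bc)$ and $\up(\bM\ge\bc)$ exactly,
for all data and all threshold vectors $\bc$. The birthday case is simple to
state. Put $N_k+1$ balls of color $k$ in an urn. A flat-prior Bayesian predicts
by drawing a ball and returning it together with a copy. \emph{Dempster's upper
probability of no match is obtained by drawing from the same urn without
replacement.} Section \ref{sec:many} gives limit laws for the two lower
probabilities when all $N_k$ equal a fixed $n\ge1$ and $K\to\infty$. We do not
have finite formulas for these. Section \ref{sec:remark} shows that, for upper
probabilities, the moral of the Bayesian examples is reversed: the uniform law
matters for birthdays and is irrelevant for coupons.

\section{The math problem}\label{sec:math}

Fix a vector $\bc$ of nonnegative integers, and write $|\bc|=\sum_kc_k$.
Inequalities between vectors are coordinatewise. The \emph{$\bc$-urn} draws
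colors one at a time, with probabilities proportional to their weights. After
color $k$ has been drawn $j$ times its weight is
\[
w_k(j)=\begin{cases}N_k+j+1,& j<c_k,\\ N_k,& j=c_k,\\ N_k+j,& j>c_k.\end{cases}
\]
These are the P\'olya weights $N_k,N_k+1,\dots$ with the first one moved to
position $c_k$. Write $\bP_{\bc}$ for the law of the counts $\bM$ after $m$
draws.

\begin{thm}\label{thm:urn}
For all data with $N\ge1$, all $m$ and all $\bc$,
\[
\up(\bM\le\bc)=\bP_{\bc}(\bM\le\bc),\qquad
\up(\bM\ge\bc)=\bP_{\bc}(\bM\ge\bc).
\]
\end{thm}

Many labellings may witness the same event. The proof selects exactly one of
them, so that an upper probability becomes a sum over disjoint events. We begin
with the urn. Put $\gamma_k(j)=\binom{N_k+j}{j}$ for $j\le c_k$ and
$\gamma_k(j)=\binom{N_k+j-1}{j}$ for $j>c_k$.

\begin{lem}\label{lem:urn}
If $|\bm|=m$ and $z=\#\{k:m_k<c_k\}$, then
\[
\bP_{\bc}(\bM=\bm)=\frac{\sum_kw_k(m_k)}{N+z}\binom{N+z+m}{m}^{-1}
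\prod_k\gamma_k(m_k).
\]
\end{lem}

\begin{proof}
The urn is the jump chain of independent pure birth processes with rates
$w_k(0),w_k(1),\dots$. The probability that process $k$ is in state $j$ at time
$s$ has Laplace transform $\prod_{h<j}w_k(h)/\prod_{h\le j}(\lambda+w_k(h))$.
The rates in the denominator are, in some order, consecutive integers starting
at $a=N_k+\mathbf 1\{j<c_k\}$. The numerator is $j!\,\gamma_k(j)$. So the
probability is $\gamma_k(j)e^{-as}(1-e^{-s})^j$. The chance of visiting $\bm$
is the exit rate $\sum_kw_k(m_k)$ times the expected time spent there, which is
$\prod_k\gamma_k(m_k)\int_0^\infty e^{-(N+z)s}(1-e^{-s})^m\,ds$.
\end{proof}

Let $G(\theta)$ be the bipartite graph joining each point to the categories it
accepts at $\theta$. A cycle in $G(\theta)$ forces an equality between two
products of different entries $u_{ik}$. Thus almost surely the points are in
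\emph{general position}: $G(\theta)$ is a forest for every $\theta$.

We use Dempster's observation \cite{D72} that each count vector then belongs to
exactly one feasible labelling. Indeed, $\sigma$ is feasible if and only if it
minimizes $\prod_iu_{i\sigma(i)}$ among labellings with the same counts (see
\cite[Proposition 3.1]{JGED}). Two minimizers would lie in the same
$G(\theta)$, and their symmetric difference would contain a cycle. By
exchangeability, a given labelling with counts $n_1,\dots,n_K$ satisfies
\begin{equation}\label{eq:feas}
\bP(\sigma\text{ is feasible})=\frac{n_1!\cdots n_K!}{(n_1+\dots+n_K)!}.
\end{equation}
The set $F_\sigma\cup\{0\}$ is defined by inequalities
$\theta_\ell\le a\theta_k$, so it is closed under coordinatewise minima and
maxima. Direct the edge $\{i,k\}$ of $G(\theta)$ from $k$ to $i$ if
$\sigma(i)=k$, and from $i$ to $k$ otherwise.

First consider $\bM\ge\bc$. Fix $r$ with $N_r\ge1$. For a feasible $\sigma$
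that uses $r$, let $L(\sigma)$ be the least element of $F_\sigma$ with
$\theta_r=1$. It is positive exactly on the categories that $\sigma$ uses.
Each of these has a directed path to $r$ in $G(L(\sigma))$, since otherwise the
coordinates without such a path could all be decreased by a common factor. So
the points and the used categories form a tree, which we root at $r$. The
parent $p_k$ of a used category $k\ne r$ is a point labelled $k$. Every other
point is a leaf, labelled by its parent. In particular, $L(\sigma)$ determines
$\sigma$.

\begin{lem}\label{lem:floor}
Suppose some feasible extension of $\bx$ has $\bM\ge\bc$. Then exactly one such
extension has the property that $p_k$ is old whenever $k\ne r$ and $M_k>c_k$.
\end{lem}

\begin{proof}
Call a feasible extension with $\bM\ge\bc$ admissible. Choose an admissible
$\sigma$ with $L(\sigma)$ minimal. If $M_k>c_k$ and $p_k$ is new, relabel $p_k$
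by its parent. The result $\sigma'$ is admissible and
$L(\sigma)\in F_{\sigma'}$. So $L(\sigma')\le L(\sigma)$, and they are
different because $L$ determines the labelling. This contradicts minimality, so
$\sigma$ has the property.

For uniqueness, let $\sigma$ have the property and let $\sigma'$ be admissible.
It suffices to show that $\theta=L(\sigma)$ is at most $\theta'=L(\sigma')$.
Suppose not. Let $S$ be the set of categories used by $\sigma$ at which
$\theta_k/\theta_k'$ takes its maximum $\rho\in(1,\infty]$. Then $r\notin S$.
If $\sigma'(i)=k\in S$, then $\rho<\infty$ and, for all $\ell$,
\[
\theta_\ell/u_{i\ell}\le\rho\theta'_\ell/u_{i\ell}
\le\rho\theta'_k/u_{ik}=\theta_k/u_{ik}.
\]
So at $\theta$ such a point accepts $k$, and accepts nothing outside $S$.

Work in the tree of $\sigma$, and let $Q=\{k\in S:\sigma'(p_k)\ne k\}$. If
$k\in S$ is closest to the root, then $p_k$ accepts a category outside $S$, so
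$k\in Q$. Now take $k\in Q$ farthest from the root. The point $p_k$ is new,
since its two labels differ, and hence $M_k(\sigma)=c_k$. A point with
$\sigma'(i)=k$ and $\sigma(i)=\ell\neq k$ would be $p_\ell$, with parent $k$
and with $\ell\in Q$. This is excluded by the choice of $k$. So in passing to
$\sigma'$, category $k$ loses $p_k$ and gains nothing. Thus
$M_k(\sigma')<c_k$, a contradiction.
\end{proof}

For $\bM\le\bc$ we need a different root. Draw one more independent point
$u_0$, which receives no label. For feasible $\sigma$, let $U(\sigma)$ be the
greatest element of $F_\sigma$ with $\theta\le u_0$. It is strictly positive,
and point $0$ accepts exactly the $k$ with $\theta_k=u_{0k}$. Every category is
reached by a directed path from $0$ in $G(U(\sigma))$, since otherwise the
unreached coordinates could be increased. So this graph is a spanning tree,
which we root at $0$. The parent of each point $i\ge1$ is $\sigma(i)$, so
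$U(\sigma)$ determines $\sigma$. Let $b_k\in\{0,\dots,N+m\}$ be the parent of
category $k$.

\begin{lem}\label{lem:ceil}
Suppose some feasible extension of $\bx$ has $\bM\le\bc$. Then exactly one such
extension has the property that $b_k\le N$ whenever $M_k<c_k$.
\end{lem}

\begin{proof}
Now call a feasible extension with $\bM\le\bc$ admissible. An admissible
$\sigma$ with $U(\sigma)$ maximal has the property. Otherwise, relabelling the
new point $b_k$ by $k$ would give an admissible labelling with larger $U$.

Let $\sigma$ have the property, let $\sigma'$ be admissible, and put
$\theta=U(\sigma)$ and $\theta'=U(\sigma')$. It suffices to show
$\theta'\le\theta$. Suppose that $\rho=\max_k\theta'_k/\theta_k>1$, and let $S$
be the set of maximizers. For $k\in S$ we have $\theta_k<u_{0k}$, so $b_k\ne0$.
If $i\ge1$ accepts $k\in S$ at $\theta$, and $\ell=\sigma'(i)$, then
\[
\rho\theta_k/u_{ik}=\theta'_k/u_{ik}\le\theta'_\ell/u_{i\ell}
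\le\rho\theta_\ell/u_{i\ell}\le\rho\theta_k/u_{ik}.
\]
So $\ell\in S$, and $i$ accepts $\ell$ at $\theta$.

In the tree of $\sigma$, let $Q=\{k\in S:\sigma'(b_k)=k\}$. If $k\in S$ is
closest to the root, then the parent of $b_k$ is outside $S$. Hence
$\sigma'(b_k)$ is a child of $b_k$, and belongs to $Q$. Now take $k\in Q$
farthest from the root. Then $b_k$ is new, so $M_k(\sigma)=c_k$. If
$\sigma(i)=k$ and $\sigma'(i)=\ell\ne k$, then $\ell$ would be a child of $i$
lying in $Q$, which is excluded. So category $k$ gains $b_k$ and loses nothing.
Thus $M_k(\sigma')>c_k$, a contradiction.
\end{proof}

The next lemma is the only step in this section that needs the uniform law.

\begin{lem}\label{lem:int}
Fix a labelling $\sigma$ extending $\bx$, with new counts $\bm$. Fix
$Z\subset[K]$, and put $z=|Z|$ and $m_Z=\sum_{k\in Z}m_k$. The probability that
$\sigma$ is feasible and $b_k\le N$ for all $k\in Z$ is
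\[
\frac{(N+z-1)!\,(N+z+m_Z)}{N!\,(N+m+z)!}\prod_k(N_k+m_k)!.
\]
\end{lem}

\begin{proof}
Fix parents $(b_k)$ which, together with $\sigma$, form a spanning tree $T$.
Solve $u_{ik}=t_i\theta_k$ on the edges of $T$, with $t_0=1$. In logarithmic
coordinates this change of variables has Jacobian $\pm1$. Up to a null set,
$\sigma$ is feasible with tree $T$ exactly when $u_{ik}\ge t_i\theta_k$ for all
other pairs $(i,k)$. Write $R=\sum_{i\ge0}t_i$. Category $k$ has degree
$N_k+m_k+1$, so this event has probability
\begin{equation}\label{eq:tree}
\int e^{-R\sum_k\theta_k}\prod_{(i,k)\in T}t_i\theta_k
\prod_{i\ge1}\frac{dt_i}{t_i}\prod_k\frac{d\theta_k}{\theta_k}
=\prod_k(N_k+m_k)!\int\frac{\prod_kt_{b_k}}{R^{N+m+K}}\,dt .
\end{equation}

Let $o_k$ and $y_k$ be the sums of the $t_i$ over the old and the new points
labelled $k$. A set as a subscript denotes summation over that set. Put
$O=1+\sum_ko_k$ and $Y=\sum_ky_k$, so that $R=O+Y$. By the matrix-tree theorem,
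the sum of $\prod_kt_{b_k}$ over trees with $b_k\le N$ for $k\in Z$ is
\[
\det\big(\operatorname{diag}(d)-\mathbf 1o^{\mathsf T}
-\mathbf 1_{Z^c}y^{\mathsf T}\big),
\]
where $d_k=O$ on $Z$ and $d_k=R$ off $Z$. The perturbation has rank at most
two, so this equals
\[
O^zR^{K-z}\det\begin{pmatrix}
\frac1O+\frac{o_{Z^c}Y}{OR}&-\frac{o_{Z^c}}R\\[3pt]
-\frac{Y(O+y_Z)}{OR}&\frac{O+y_Z}R\end{pmatrix}
=O^{z-1}R^{K-z-1}(O+y_Z).
\]
It remains to integrate $O^{z-1}(O+y_Z)R^{-s}$, where $s=N+m+z+1$. Over the $m$
new variables,
\[
\int R^{-s}=\frac{\Gamma(s-m)}{\Gamma(s)}O^{m-s},\qquad
\int t_iR^{-s}=\frac{\Gamma(s-m-1)}{\Gamma(s)}O^{m+1-s}\quad(i>N).
\]
This leaves $O^{-N-1}(N+z-1)!\,(N+z+m_Z)/(N+m+z)!$. The integral of $O^{-N-1}$
over the old variables is $1/N!$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:urn}]
Take $\bm\le\bc$ with $|\bm|=m$, and let $Z=\{k:m_k<c_k\}$. There are
$m!/\prod_km_k!$ extensions of $\bx$ with new counts $\bm$. By Lemma
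\ref{lem:int} and \eqref{eq:feas}, given that $\bx$ is feasible, Lemma
\ref{lem:ceil} selects one of them with probability
\[
\frac{N+z+m_Z}{N+z}\binom{N+z+m}{m}^{-1}\prod_k\binom{N_k+m_k}{m_k}.
\]
This is $\bP_{\bc}(\bM=\bm)$ by Lemma \ref{lem:urn}. Summing over $\bm$ gives
the first identity.

Now take $\bm\ge\bc$ with $|\bm|=m$. Exactly one feasible labelling has total
counts $N_k+m_k$. By exchangeability, this labelling and its marked points
$p_k$ are uniformly distributed over all possibilities. Given that $\bx$ is
feasible, the labelling therefore extends $\bx$ with probability
$\prod_k\binom{N_k+m_k}{m_k}/\binom{N+m}{m}$. Given that it does, the $p_k$ are
independently old with probabilities $N_k/(N_k+m_k)$. Lemma \ref{lem:floor}
gives
\begin{equation}\label{eq:floor}
\up(\bM\ge\bc)=\binom{N+m}{m}^{-1}\sum_{\bm\ge\bc,\ |\bm|=m}
\binom{N_r+m_r}{m_r}\prod_{k\ne r}\gamma_k(m_k).
\end{equation}
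Average this over $r$ with weights $N_r/N$, and use
$N_r\binom{N_r+j}{j}=w_r(j)\gamma_r(j)$ for $j\ge c_r$. The term for $\bm$
becomes the expression in Lemma \ref{lem:urn} with $z=0$.
\end{proof}

Call the event $\bM\le\mathbf 1$ \emph{no match}, and the event
$\bM\ge\mathbf 1$ \emph{cover}. Put $a_k=N_k+1$ and $a_S=\sum_{k\in S}a_k$, and
let $e_m$ be the $m$-th elementary symmetric polynomial.

\begin{prop}\label{prop:closed}
\begin{enumerate}
\item[(a)] For $m\le K$,
\[
\up(\text{no match})=e_m(a_1,\dots,a_K)\Big/\binom{N+K}{m}.
\]
\item[(b)] For $m\ge|\bc|$, fill an urn with $N_k+c_k$ balls of each color $k$
and $m-|\bc|$ blank balls. Then $\up(\bM\ge\bc)$ is the chance that $m$ draws
without replacement include at least $c_k$ balls of every color $k$. In
particular, for $m\ge K$,
\[
\up(\text{cover})=\sum_{S\subset[K]}(-1)^{|S|}
\binom{N}{a_S}\Big/\binom{N+m}{a_S}.
\]
\end{enumerate}
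\end{prop}

\begin{proof}
When $\bc=\mathbf 1$, color $k$ has weight $N_k+1$ before its first draw and
$N_k$ after it. Until the first match, this is sampling without replacement.
That proves (a).

For (b), put $h_k(t)=\sum_{j\ge c_k}\binom{N_k+j}{j}t^j$. Pascal's rule gives
$\sum_{j\ge c_k}\gamma_k(j)t^j=(1-t)h_k(t)$. So the sum in \eqref{eq:floor} is
the coefficient of $t^m$ in $(1-t)^{K-1}\prod_kh_k(t)$. Now
$(1-t)^{N_k+1}h_k(t)$ is the chance of at least $c_k$ heads in $N_k+c_k$ tosses
of a $t$-coin. Hence
\[
(1-t)^{K-1}\prod_kh_k(t)=\sum_{\boldsymbol j\ge\bc}
t^{|\boldsymbol j|}(1-t)^{|\bc|-|\boldsymbol j|-1}
\prod_k\binom{N_k+c_k}{j_k}.
\]
The coefficient of $t^m$ is
$\sum_{\boldsymbol j\ge\bc}\binom{m-|\bc|}{m-|\boldsymbol j|}
\prod_k\binom{N_k+c_k}{j_k}$, which counts the favorable samples. The formula
for cover follows by inclusion--exclusion.
\end{proof}

\begin{q}
Is there a formula of this kind for two-sided events $\bc\le\bM\le\bc'$?
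\end{q}

\section{Problems with Many Categories}\label{sec:many}

The lower probabilities ask that \emph{no} category can be made to have a
match, or to be missed. Different categories are tested at different vertices
of the polytope, so the joint law of these vertices matters.

\begin{thm}\label{thm:limit}
Fix an integer $n\ge1$ and $y>0$. Let $N_1=\dots=N_K=n$ and $K\to\infty$.
\begin{enumerate}
\item[(a)] If $m\sim y\sqrt K$, then
\begin{align*}
\lo(\text{no match})&\to\exp\Big(-\frac{(n+1)(n+2)}{n^2}\cdot\frac{y^2}2\Big),\\
\up(\text{no match})&\to\exp\Big(-\frac{n}{n+1}\cdot\frac{y^2}2\Big).
\end{align*}
\item[(b)] If $m\sim yK^{1+1/(n+1)}$, then
$\up(\text{cover})\to\exp(-(n/y)^{n+1})$.
\item[(c)] If $m\sim yK^{1+1/n}$, then
$\lo(\text{cover})\to\exp(-((n+1)/y)^{n})$.
\end{enumerate}
\end{thm}

Thus the two birthday thresholds differ by a constant factor, while the two
coupon thresholds differ by a power of $K$. By monotonicity in $m$, the method
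is asymptotically vacuous about covering throughout the range
$K^{1+1/(n+1)}\ll m\ll K^{1+1/n}$: the lower probability tends to $0$ and the
upper probability to $1$.

In this section probabilities are conditional on $\bx$ being feasible, unless
we say otherwise. For the moment allow any counts. Following \cite{JGED}, put
$\eta_{k\ell}=\min_{i:x_i=k}u_{i\ell}/u_{ik}$, with $\min\emptyset=\infty$. Let
$D_{k\ell}$ be the least product of $\eta$'s along a directed path from $k$ to
$\ell$, with $D_{kk}=1$. On $F_{\bx}$ we have $\theta_\ell\le D_{k\ell}\theta_k$.
By the triangle inequality, $F_{\bx}$ contains $(1/D_{\ell k})_\ell$, and also
$(D_{k\ell})_\ell$ when $N_k\ge1$. A new point accepts $k$ somewhere on
$F_{\bx}$ exactly when it does so at the first vector. It accepts $k$
everywhere on $F_{\bx}$ exactly when it does so at the second. Given the old
points, these events have probabilities
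\[
V_k=\Big(\sum_\ell 1/D_{\ell k}\Big)^{-1},\qquad
W_k=\Big(\sum_\ell D_{k\ell}\Big)^{-1}.
\]
So $\bE V_k^j$ is the probability that $\bx$ stays feasible when $j$ copies of
$k$ are appended. By \eqref{eq:feas}, $V_k\sim\Beta(N_k+1,N-N_k)$.

The vector $(1/D_{\ell r})_\ell$ is $L(\bx)$. In its tree, let $\pi(k)$ be the
parent of $p_k$, so that $k\to\pi(k)\to\dots\to r$ is a path attaining $D_{kr}$.
The first claim below is due to Dempster \cite{D72}. The second says that these
paths mostly avoid any given category.

\begin{lem}\label{lem:path}
Suppose all counts are positive. Let $\theta$ be $L(\bx)$, normalized to sum to
one. Then $\theta$ is Dirichlet with parameters $N_\ell+\mathbf 1\{\ell=r\}$.
For $k\ne r$, let $\delta$ be the $\theta$-mass of the categories whose path to
$r$ contains $k$. Then $\bE(\delta\mid\theta)\le C\theta_k\sqrt K$, for an
absolute constant $C$.
\end{lem}

\begin{proof}
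Change variables along the tree as in \eqref{eq:tree}, now fixing $\theta_r=1$
and integrating out the $t_i$. Each point has degree one or two. After
normalization, $(\theta,\pi)$ has density proportional to
$\prod_\ell\theta_\ell^{N_\ell-1}\prod_{\ell\ne r}\theta_{\pi(\ell)}$ on the
simplex. By Cayley's formula, the sum of $\prod_{\ell\notin B}\theta_{\pi(\ell)}$
over forests with root set $B$ is $\theta_B=\sum_{\ell\in B}\theta_\ell$. Taking
$B=\{r\}$ proves the first claim.

Taking $B=\{v_1,\dots,v_h,r\}$ shows that, given $\theta$, the path from $v_1$
is $v_1,\dots,v_h,r$ with probability $\theta_{v_2}\cdots\theta_{v_h}\theta_B$.
So $\bE(\delta\mid\theta)$ is the sum of
$\theta_{v_1}\cdots\theta_{v_h}\theta_B$ over such sequences containing $k$.
This is the chance that a sequence starting with $r$, and continuing with
independent draws from $\theta$, shows $k$ before its first repeat. The uniform
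distribution maximizes the chance that $h$ draws are distinct. Hence
$\bE(\delta\mid\theta)\le\theta_k\sum_{h\ge0}e^{-h(h-1)/2K}$.
\end{proof}

From now on all counts equal $n$.

\begin{lem}\label{lem:lln}
As $K\to\infty$, in $L^q$ for every finite $q$,
\[
\sum_kV_k\to\frac{n+1}n,\qquad K\sum_kV_k^2\to\frac{(n+1)(n+2)}{n^2}.
\]
\end{lem}

\begin{proof}
Each $KV_k$ converges to $\Gam(n+1)/n$, in law and with all moments. So the two
sums have the right limiting means and are bounded in every $L^q$. By symmetry
it suffices to show that $(KV_k)^j$ and $(KV_r)^j$ have covariance $o(1)$, for
$k\ne r$ and $j=1,2$.

Let a star refer to the data with $j$ copies of $k$ appended. For any function
$f$ of the original $N$ points,
\begin{equation}\label{eq:tilt}
\bE(V_k^jf)=\bE(V_k^j)\,\bE^*f .
\end{equation}
Apply Lemma \ref{lem:path} to the starred data. It gives
$\bE^*\delta=O(K^{-1/2})$. We have $D^*_{\ell r}\le D_{\ell r}$, with equality
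if the starred path from $\ell$ avoids $k$. Therefore
\[
V_r^*\le V_r\le V_r^*/(1-\delta).
\]
Under $\bP^*$ we have $V_r^*\sim\Beta(n+1,N-n+j)$, so $KV_r$ still converges in
law to $\Gam(n+1)/n$. Its moments under $\bP^*$ are bounded, by \eqref{eq:tilt}
and Cauchy--Schwarz. Hence $\bE^*(KV_r)^j-\bE(KV_r)^j\to0$. Now take
$f=(KV_r)^j$ in \eqref{eq:tilt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Write $A=(n+1)K$. By Proposition \ref{prop:closed},
\[
\up(\text{no match})=\prod_{h<m}\Big(1-\frac{nh}{A-h}\Big),
\]
which gives the second limit in (a). In the formula for $\up(\text{cover})$,
the sets of size $j$ contribute, in absolute value, at most
$(K(N/m)^{n+1})^j/j!$. For fixed $j$ their contribution is asymptotic to this
bound. Dominated convergence gives (b).

\emph{The lower probability of no match.}
Let $S_i$ be the set of categories that the $i$-th new point accepts somewhere
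on $F_{\bx}$. If $k\in S_i\cap S_{i'}$, both points accept $k$ at
$(1/D_{\ell k})_\ell$. So $\lo(\text{no match})$ is the probability that
$S_1,\dots,S_m$ are pairwise disjoint. Given the old points these sets are
independent and identically distributed. Let $V_{k\ell}$ be the conditional
probability that $S_1$ contains both $k$ and $\ell$, where $k\ne\ell$.

For a new point $u$, that event requires $u_k\le\mu_k$ and $u_\ell\le\mu_\ell$,
where
\[
\mu_k=\min_{h\ne k,\ell}u_hD_{hk},\qquad
\mu_\ell=\min_{h\ne k,\ell}u_hD_{h\ell}.
\]
So $V_{k\ell}$ is at most the conditional mean of $\mu_k\mu_\ell$. Given the
old points, $\mu_k$ is exponential with mean
$\theta_k/(1-\theta_k-\theta_\ell)$, where $\theta$ is the Dirichlet vector of
Lemma \ref{lem:path} with root $k$. Thus $\|\mu_k\|_q=O(1/K)$, and likewise for
$\mu_\ell$. It follows that $\|V_{k\ell}\|_q=O(K^{-2})$ for every fixed $q$.

Let $p$ be the conditional probability that $S_1$ meets $S_2$, and $p'$ the
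conditional probability that it meets both $S_2$ and $S_3$. Then
\[
0\le\sum_kV_k^2-p\le\sum_{k<\ell}V_{k\ell}^2,\qquad
p'\le\sum_kV_k^3+\sum_{k\ne\ell}V_{k\ell}V_kV_\ell .
\]
By Lemma \ref{lem:lln}, $Kp\to(n+1)(n+2)/n^2$ in probability, and
$\bE(p^2+p')=O(K^{-2})$. Apply the Chen--Stein bound \cite[Theorem 1]{AGG} to
the indicators of intersecting pairs, each of which is conditionally
independent of the pairs that share no index with it. It shows that the
conditional probability of no intersection is within $m^3(p^2+p')$ of
$\exp(-\binom m2p)$. Taking expectations completes (a).

\emph{The lower probability of covering.}
Call $k$ \emph{avoidable} if some feasible extension has $M_k=0$. Almost surely
this happens exactly when no new point accepts $k$ at $(D_{k\ell})_\ell$. The
lower probability is the chance that no category is avoidable. Fix $j$, and let
$\alpha_j$ be the probability that all members of a given $j$-set $S$ are
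avoidable. We show that
\begin{equation}\label{eq:alpha}
\alpha_j\sim(A/m)^{nj}.
\end{equation}
Since $K(A/m)^n\to((n+1)/y)^n$, the factorial moments of the number of avoidable
categories then converge to those of a Poisson law with this mean, proving (c).

For the lower bound, use Theorem \ref{thm:urn} with $c_k=0$ on $S$ and
$c_k=m+1$ elsewhere:
\[
\alpha_j\ge\up(M_k=0\text{ for all }k\in S)
=\prod_{h=0}^{m-1}\frac{A-j-nj+h}{A-j+h}
=\prod_{h=1}^{nj}\frac{A-j-h}{A-j-h+m}.
\]
The last product is asymptotic to $(A/m)^{nj}$.

For the upper bound, note that almost surely a new point accepts at most one
category everywhere on $F_{\bx}$. Hence
\[
\alpha_j=\bE\Big(1-\sum_{k\in S}W_k\Big)^m\le\bE\prod_{k\in S}e^{-mW_k}.
\]
Let a prime refer to the data with the observations in $S$ deleted. For
$k\in S$ and $h\notin S$, put $\Gamma_k=\sum_{i:x_i=k}u_{ik}$ and
$\xi_{kh}=\Gamma_k\eta_{kh}$. Under $\bP'$ only the remaining points are
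conditioned to be feasible. So the $\Gamma_k$ are $\Gam(n)$, the $\xi_{kh}$ are
standard exponentials, and all are independent of each other and of the
remaining points. When $\bx$ is feasible, $D_{k\ell}\le\eta_{kh}D'_{h\ell}$, and
so
\[
W_k\ge\frac{\Gamma_k}{\Gamma_k+\Lambda_k},\qquad
\Lambda_k=\sum_{\ell=1}^K\min_{h\notin S}\xi_{kh}D'_{h\ell}.
\]
By \eqref{eq:feas}, $\bP'(\bx\text{ is feasible})\ge(n!/N^n)^j$. Therefore
\begin{equation}\label{eq:decond}
\alpha_j\le\Big(\frac{N^n}{n!}\Big)^j\,
\bE'\prod_{k\in S}\exp\Big(-\frac{m\Gamma_k}{\Gamma_k+\Lambda_k}\Big).
\end{equation}

Condition on the remaining points. The $j$ factors in \eqref{eq:decond} are
then independent. The $\ell$-th term of $\Lambda_k$ is exponential, with mean
$V'_\ell$ if $\ell\notin S$ and mean $V'_\ell/(1-V'_\ell)$ if $\ell\in S$. Let
$\Sigma$ be the sum of these means. For $\ell\in S$ we have
$V'_\ell\sim\Beta(1,N-nj)$. For $\ell\notin S$, Lemma \ref{lem:lln} applies with
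$K-j$ categories. Thus $\Sigma\to(n+1)/n$ in every $L^q$. By Minkowski's
inequality, the conditional mean of $\Lambda_k^n$ is at most $n!\,\Sigma^n$.

Fix $\varepsilon>0$. Split according to whether
$\Gamma_k\le\varepsilon\Lambda_k$, and use
$\bE' e^{-\lambda\Gamma_k}\le\lambda^{-n}$. Each factor in \eqref{eq:decond}
then has conditional mean at most
\[
n!\,\big((1+\varepsilon)\Sigma/m\big)^n+e^{-m\varepsilon/(1+\varepsilon)}.
\]
Since $N(n+1)/n=A$, this gives
$\alpha_j\le(1+o(1))((1+\varepsilon)A/m)^{nj}$. Letting $\varepsilon\to0$
proves \eqref{eq:alpha}.
\end{proof}

\begin{q}
What are the limit laws for the lower probability of no match when $N$ is much
smaller than $K$?
\end{q}

\section{Remark}\label{sec:remark}

Diaconis and Wang ask whether the uniform distribution on the simplex could be
varied. For the events considered here, the answer depends on the direction of
the inequality.

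\begin{prop}\label{prop:free}
Replace the uniform points by any exchangeable points with positive
coordinates that are almost surely in general position. Then $\up(\bM\ge\bc)$
is unchanged for every $\bc$. In particular $\up(\text{cover})$ is unchanged.
On the other hand, $\up(\text{no match})$ can change, even for independent and
identically distributed points.
\end{prop}

\begin{proof}
The derivation of \eqref{eq:feas} and \eqref{eq:floor} used only
exchangeability and general position. For the last claim, take $K=3$ and
$u_{ik}\propto e^{ks_i}$, with $s_i$ independent standard normals. These points
are almost surely in general position. The three categories occupy consecutive
intervals of the $s$-axis, and $\theta$ can place the two cut points anywhere.
Take counts $(0,1,0)$ and $m=2$. One can always cut between the two new points
while keeping the old point in the middle interval. So
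$\up(\text{no match})=1$. For uniform points, Proposition \ref{prop:closed}
gives $5/6$.
\end{proof}

\begin{eg}[Dempster's Birthday Problem]
Suppose each of $K=365$ days has been observed once. Then
\[
\up(\text{no match})=\prod_{h<m}\frac{730-2h}{730-h},
\]
which first falls below $1/2$ at $m=32$. With the same data, the flat-prior
Bayesian answer first falls below $1/2$ at $m=19$. The limit law, to leading
order, puts the lower threshold near $9$.

No value of $\theta$ gives a threshold above the classical $23$. So this upper
probability exceeds every predictive probability obtainable from a prior on
$\theta$. The reason is that the witness $\theta$ is allowed to depend on the
new points.
\end{eg}

\begin{eg}[Dempster's Coupon Collector Problem]
Take the same data. To leading order, the upper probability of covering
reaches $1/2$ at $K^{3/2}/\sqrt{\log2}\approx8400$. The lower probability does
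so only at $2K^2/\log2\approx384000$. The latter is about twice what a
flat-prior Bayesian requires with no data at all.
\end{eg}

\section{A Bit of History}

The model goes back to Dempster \cite{D66}. In \cite{D72} he established the
partition of the simplex by count vectors and studied the laws of the extreme
vertices. These results give the upper probability of one prescribed count
vector, and of a bound on a single category. For general assertions, the
available method has been the Gibbs sampler of \cite{JGED}, whose shortest-path
description of the polytope we used in Section \ref{sec:many}. The cost of
computing with these polytopes \cite{HHZ} has been one motive for other models,
such as that of \cite{LMVL}. Different predictive upper and lower probabilities
appear in \cite{W96,CA}. We know of no earlier treatment of simultaneous
ceilings or floors in Dempster's model. The Bayesian birthday and coupon
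collector problems are from Diaconis and Holmes \cite{DH}.

Several tools are borrowed. Lemmas \ref{lem:floor} and \ref{lem:ceil} are
versions of the existence of extreme equilibrium prices in assignment markets
\cite{SS,DGS}. Closure under minima and maxima is the tropical convexity of
Develin and Sturmfels \cite{DS}. Running an urn in continuous time is the device
of Athreya and Karlin \cite{AK}. The identity between paths in random trees and
birthday repeats, used in Lemma \ref{lem:path}, is due to Camarri and Pitman
\cite{CP}.

\begin{thebibliography}{LMVL24}

\bibitem[AGG89]{AGG} R. Arratia, L. Goldstein and L. Gordon. Two moments
suffice for Poisson approximations: the Chen--Stein method.
\emph{Ann. Probab.} 17:9--25, 1989.

\bibitem[AK68]{AK} K. B. Athreya and S. Karlin. Embedding of urn schemes into
continuous time Markov branching processes and related limit theorems.
\emph{Ann. Math. Statist.} 39:1801--1817, 1968.

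\bibitem[CA05]{CA} F. P. A. Coolen and T. Augustin. Learning from multinomial
data: a nonparametric predictive alternative to the imprecise Dirichlet model.
In \emph{Proc. ISIPTA}, 2005.

\bibitem[CP00]{CP} M. Camarri and J. Pitman. Limit distributions and random
trees derived from the birthday problem with unequal probabilities.
\emph{Electron. J. Probab.} 5, no.~2, 2000.

\bibitem[Dem66]{D66} A. P. Dempster. New methods for reasoning towards
posterior distributions based on sample data.
\emph{Ann. Math. Statist.} 37:355--374, 1966.

\bibitem[Dem72]{D72} A. P. Dempster. A class of random convex polytopes.
\emph{Ann. Math. Statist.} 43:260--272, 1972.

\bibitem[DGS86]{DGS} G. Demange, D. Gale and M. Sotomayor. Multi-item auctions.
\emph{J. Political Economy} 94:863--872, 1986.

\bibitem[DH02]{DH} P. Diaconis and S. Holmes. A Bayesian peek into Feller
volume I. \emph{Sankhy\=a Ser. A} 64:820--841, 2002.

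\bibitem[DS04]{DS} M. Develin and B. Sturmfels. Tropical convexity.
\emph{Doc. Math.} 9:1--27, 2004.

\bibitem[DW21]{DW} P. Diaconis and G. Wang. Discussion of `A Gibbs sampler for
a class of random convex polytopes'. arXiv:2104.07212, 2021.

\bibitem[HHZ21]{HHZ} K. Hoffman, J. Hannig and K. Zhang. Comments on: A Gibbs
sampler for a class of random convex polytopes. arXiv:2105.02952, 2021.

\bibitem[JGED21]{JGED} P. E. Jacob, R. Gong, P. T. Edlefsen and A. P. Dempster.
A Gibbs sampler for a class of random convex polytopes.
\emph{J. Amer. Statist. Assoc.} 116:1181--1192, 2021. arXiv:1910.11953.

\bibitem[LMVL24]{LMVL} E. C. Lawrence, A. C. Murph, S. A. Vander Wiel and
C. Liu. A new method for multinomial inference using Dempster--Shafer theory.
arXiv:2410.05512, 2024.

\bibitem[SS71]{SS} L. S. Shapley and M. Shubik. The assignment game I: the
core. \emph{Internat. J. Game Theory} 1:111--130, 1971.

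\bibitem[Wal96]{W96} P. Walley. Inferences from multinomial data: learning
about a bag of marbles. \emph{J. Roy. Statist. Soc. Ser. B} 58:3--57, 1996.

\end{thebibliography}

\end{document}
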